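\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sT}{{\sf T}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\X}{\mathbb X}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SE}{\mathrm{SE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{Large Deviations from State Evolution\\ in Rotationally Invariant Generalized Linear Models}
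\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that approximate message passing (AMP) departs from its state evolution, in a generalized linear model with a rotationally invariant design. For the RI-GAMP algorithm of Venkataramanan, K\"ogler and Mondelli, the empirical distribution of the iterates is known to converge almost surely. For related algorithms, deviations are known to be exponentially unlikely, with unspecified constants. We determine the exact exponent, by proving a large deviation principle for the joint empirical distributions of any fixed number of iterates. The rate function is an entropy deficit plus the value of a log-determinant moment problem on the spectrum of the design, and it vanishes only at state evolution. As a consequence, we obtain matching exponential upper and lower bounds for every pseudo-Lipschitz performance measure, including the mean squared error. No covariance matrix is assumed to be invertible, and the spectrum may have outliers.
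\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates an unknown signal $\bb x^*\in\R^d$ to $n$ measurements through
\begin{equation}\label{eq:glm}
\bb y=q(\bb A\bb x^*,\bb\varepsilon),
\end{equation}
where $\bb A\in\R^{n\times d}$ is the design, $\bb\varepsilon\in\R^n$ is noise, and $q$ acts entrywise. When $n$ and $d$ are proportional, approximate message passing (AMP) gives estimators whose typical performance can be computed exactly. The empirical distribution of the iterates approaches a law described by a low-dimensional recursion, the \emph{state evolution} \cite{BM11,Bol14,Ran11}. Venkataramanan, K\"ogler and Mondelli \cite{VKM22} introduced such an algorithm, RI-GAMP, for designs with Haar singular vectors and a general spectrum. Their main theorem states that pseudo-Lipschitz averages of the iterates converge almost surely to their state evolution values.

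That theorem is a law of large numbers. It does not say how often a run ends with, for instance, twice the predicted mean squared error (MSE). Rare runs matter when the target error probability is small: the simulations in \cite{RTA26} show an error floor for an AMP detector, caused by a few realizations that leave the state evolution trajectory. In this paper we compute the probability of such departures for RI-GAMP, on the exponential scale.

\paragraph{Main contributions.}
Theorem \ref{thm:main} is a large deviation principle (LDP) at speed $d$ for the empirical distributions of the RI-GAMP iterates, with an explicit rate function. For every pseudo-Lipschitz $\psi$, and all but countably many $\eta>0$, it identifies the exponent $e(\eta)>0$ in
\[
\frac1d\log\Prob\Big(\Big|\frac1d\sum_{i=1}^d\psi(x_i^*,x_i^1,\dots,x_i^t)-\E\,\psi(X_*,X_1,\dots,X_t)\Big|\ge\eta\Big)\longrightarrow-e(\eta).
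\]
The denoisers may be unbounded, and the covariance of the iterates may be singular, both under state evolution and under the deviation. With precomputed coefficients and no spectral outliers, the exponent is the value of a finite-dimensional min-max problem (Proposition \ref{prop:finite}). To our knowledge, no LDP was previously available for the iterates of an AMP algorithm.

\paragraph{Proof idea.}
Given a candidate limit law, we build an auxiliary iteration which skips every query to the singular vectors that is redundant under this law. The auxiliary iteration is near the candidate precisely when RI-GAMP is. It can be generated from independent Gaussian vectors, and being near the candidate then splits into three independent events: one for the signal coordinates, one for the measurements, and one for the spectrum. The generation step is the Haar conditioning method of \cite{RSF19,Tak20}, in the sequential form of \cite{Lu21}.

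\paragraph{Large deviations vs.\ concentration.}
The closest results on AMP are concentration inequalities. Rush and Venkataramanan \cite{RV18} proved bounds of the form $Ce^{-cd\eta^2}$ for Gaussian designs. Cademartori and Rush \cite{CR23} extended them to generalized AMP, and to generalized Vector AMP with rotationally invariant designs. Further finite-sample bounds for Gaussian matrices appear in \cite{LW22,Ree25}. These results hold at finite $d$ and allow the number of iterations to grow, but they do not identify the exponent. Our result is asymptotic and concerns a fixed number of iterations. In that regime, its upper and lower bounds match. It also shows that a single outlying singular value, which state evolution ignores, can change the exponent.

\paragraph{Other related work.}
The analysis in \cite{VKM22} builds on \cite{Fan22,ZWF21}. Later extensions concern typical behavior, and include universality \cite{DLS23,WZF24,GJKP26} and spectral initialization for GLMs \cite{ZJVM26}. LDPs for disordered dynamics go back to Ben Arous and Guionnet \cite{BAG95}; see \cite{MS02} for discrete time. Those works use Gaussian couplings and noise injected at each step, and neither is present here. The two parts of our rate function have separate precursors. The entropy deficit is the rate for the coordinates of a uniform point on the sphere \cite{BADG01}, and the use of linear functionals to extend Sanov's theorem to unbounded test functions follows L\'eonard and Najim \cite{LN02}. Log-determinant rates for matrix-valued spectral measures appear in \cite{GNR19}. The influence of outliers is familiar from spherical integrals \cite{GM05,GH22} and weighted empirical means \cite{MNP07}. The two lemmas of Appendix \ref{app:aux} are variants of these results, proved here in the form we need.

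\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.}
Let $\PL(\R^m)$ be the space of pseudo-Lipschitz functions of order $2$, that is, those for which
$|\psi(x)-\psi(x')|\le L\|x-x'\|(1+\|x\|+\|x'\|)$ for some $L$.
It contains the product of any two Lipschitz functions, and $\psi\circ\Gamma$ is pseudo-Lipschitz whenever $\psi$ is and $\Gamma$ is Lipschitz. We write $\KL$ for relative entropy and $\mathsf h(\cdot\mid\cdot)$ for conditional differential entropy. The latter is $-\infty$ when there is no conditional density, and $0$ for an empty vector. A subscripted index set selects a subvector or a principal submatrix, and an empty determinant is $1$. The entrywise product is $\odot$, and $e_k$ is the $k$-th coordinate vector. A \emph{matrix measure} is a finite Borel measure with positive semidefinite values. Matrix measures carry the weak topology.

\paragraph{Generalized laws.}
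At exponential cost, a vanishing fraction of the entries of an iterate can hold a positive fraction of its squared norm. The Wasserstein-2 ($W_2$) space is therefore too small for an LDP with compact level sets (Section \ref{sec:ex}), and we enlarge it. A \emph{generalized law} on $\R^m$ is a linear functional $\sP$ on $\PL(\R^m)$ with $\sP(1)=1$ and $\sP(\psi)\ge0$ for $\psi\ge0$. We use the weakest topology for which all maps $\sP\mapsto\sP(\psi)$ are continuous. A Lipschitz map $\Gamma$ induces the continuous push-forward $(\Gamma_\#\sP)(\psi)=\sP(\psi\circ\Gamma)$. We need four facts.
\begin{enumerate}
\item[(G1)] Probability measures with finite second moment are generalized laws, and we call them \emph{ordinary}. On ordinary laws the topology is that of $W_2$ \cite[Theorem 6.9]{Vil09}.
\item[(G2)] The sets $\{\sP:\sP(\|x\|^2)\le C\}$ are compact, by Tychonoff's theorem.
\item[(G3)] We can write $\sP=P+\sP^\infty$, where the \emph{bulk} $P$ is an ordinary law and $\sP^\infty$ is a positive functional vanishing on functions that are $o(\|x\|^2)$ at infinity.

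To see this, let $P$ be the Riesz measure of $\sP$ on compactly supported Lipschitz functions, and let $\chi_R\uparrow1$ be Lipschitz cutoffs equal to $1$ on the ball of radius $R$. If $\psi\ge0$, then $\sP(\psi)\ge P(\psi\chi_R)\uparrow P(\psi)$. If $\psi=o(\|x\|^2)$, then $|\psi|(1-\chi_R)\le\epsilon_R(1+\|x\|^2)$ with $\epsilon_R\to0$, so $\sP(\psi)=P(\psi)$.
\item[(G4)] For a positive functional $\sP$, Lipschitz maps $Y,Y'$ and $\psi\in\PL$, Cauchy--Schwarz gives
\[
|\sP(\psi\circ Y)-\sP(\psi\circ Y')|\le C_\psi\,\sP(\|Y-Y'\|^2)^{1/2}\,\sP(1+\|Y\|^2+\|Y'\|^2)^{1/2}.
\]
In particular, perturbing vectors of norm $O(\sqrt d)$ by $o(\sqrt d)$ does not change the limit of their joint empirical distribution.
\end{enumerate}

\paragraph{Large deviations.}
Random elements $\mathsf X_d$ have \emph{local rate} $I$ at speed $d$ if, for every $x$,
\[
\inf_{\cU\ni x}\liminf_{d\to\infty}\frac1d\log\Prob(\mathsf X_d\in\cU)=\inf_{\cU\ni x}\limsup_{d\to\infty}\frac1d\log\Prob(\mathsf X_d\in\cU)=-I(x),
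\]
where $\cU$ runs over open sets. By \cite[Theorem 4.1.11]{DZ98}, $I$ is then lower semicontinuous, the large deviation lower bound holds for open sets, and the upper bound holds for compact sets. If the sequence is also exponentially tight, the full LDP holds and $I$ is \emph{good}, meaning that its level sets are compact.

\paragraph{Rotationally invariant designs.}
We take $n=\delta d$ with $\delta>0$ fixed, and $\bb A=\bb O^\sT\bb\Lambda\bb Q$. Here $\bb O,\bb Q$ are independent Haar orthogonal matrices, and $\bb\Lambda$ is rectangular diagonal with entries $\lambda_i\ge0$, $i\le\min(n,d)$. As in \cite{VKM22}, the empirical distributions of $\bb x^*$ and $\bb\varepsilon$ converge in $W_2$, to laws that we call $\pi_1$ and $\pi_2$, and that of the $\lambda_i$ converges weakly to a compactly supported law $\pi_\Lambda$. The signal, noise and singular values are deterministic. If they are random and independent of $(\bb O,\bb Q)$, our statements apply conditionally on them.

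\section{Large Deviations of RI-GAMP}\label{sec:main}

\paragraph{Algorithm.}
Starting from $\bb s^1=h_1(\bb y)$, RI-GAMP applies row-wise denoisers $f_t,h_{t+1}$ in the recursion
\begin{align*}
\bb x^t&=\bb A^\sT\bb s^t-\sum_{i<t}\beta_{ti}\hat{\bb x}^i,&\hat{\bb x}^t&=f_t(\bb x^1,\dots,\bb x^t),\\
\bb r^t&=\bb A\hat{\bb x}^t-\sum_{i\le t}\alpha_{ti}\bb s^i,&\bb s^{t+1}&=h_{t+1}(\bb r^1,\dots,\bb r^t,\bb y).
\end{align*}
We number the matrix multiplications, counting $\bb g=\bb A\bb x^*$ as the first. Set
\[
(\bb u^1,\bb u^2,\bb u^3,\dots)=(\bb x^*,\bb s^1,\hat{\bb x}^1,\bb s^2,\hat{\bb x}^2,\dots),\qquad
(\bb v^1,\bb v^2,\bb v^3,\dots)=(\bb g,\bb x^1,\bb r^1,\bb x^2,\bb r^2,\dots),
\]
and let $\bb A_k$ be $\bb A$ for odd $k$ and $\bb A^\sT$ for even $k$. Then step $k$ reads
\begin{equation}\label{eq:alg}
\bb v^k=\bb A_k\bb u^k-\sum_{j<k}b^{(d)}_{kj}\bb u^j,
\end{equation}
with $b^{(d)}_{2t,2i+1}=\beta_{ti}$, $b^{(d)}_{2t+1,2i}=\alpha_{ti}$ for $i\ge1$, and all other coefficients zero. We fix the number of steps $N$. Thus $t$ iterations correspond to $N=2t+1$.

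Vectors in the signal space are on \emph{side $1$}, and vectors in the measurement space are on \emph{side $2$}. Side $a$ has dimension $n_a=\theta_ad$, where $\theta_1=1$ and $\theta_2=\delta$. Our object of study is the pair $\sP^{(d)}=(\sP_1^{(d)},\sP_2^{(d)})$ of empirical distributions of the rows of
\[
(\bb x^*,\bb v^2,\bb v^4,\dots)\qquad\text{and}\qquad(\bb\varepsilon,\bb v^1,\bb v^3,\dots).
\]
On either side, $\omega$ denotes the first coordinate of a row, and $V_k$ the coordinate belonging to $\bb v^k$. The vector $\bb u^k$ is obtained by evaluating, on each row of its side, a function $U_k$ of $\omega$ and the $V_j$ with $j<k$.

In this notation, the coefficients of \cite{VKM22} are as follows. Let $F_{kj}$ be the average of $\partial U_k/\partial V_j$ over the rows if $k-j$ is positive and odd, and zero otherwise. Then, for $2\le j<k$,
\begin{equation}\label{eq:onsager}
b^{(d)}_{kj}=\delta^{\bb 1\{k\text{ even}\}}\sum_{m\ge1}\kappa_{2m}(F^{2m-1})_{kj}.
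\end{equation}
The $\kappa_{2m}$ are the rectangular free cumulants of $\bb A$. We only use that they are polynomials in $\delta$ and the moments of the singular values.

\paragraph{State evolution.}
The denoisers are subject to the assumption of \cite{VKM22}.
\begin{enumerate}
\item[\textbf{(A1)}] Each $U_k$ is Lipschitz, and the derivatives $\partial U_k/\partial V_j$ are continuous almost everywhere under the state evolution law.
\end{enumerate}
The state evolution law is a pair $P^\SE=(P_1^\SE,P_2^\SE)$ of ordinary laws. Under $P_1^\SE$, the row $(X_*,X_1,\dots,X_t)$ has $X_*\sim\pi_1$, and $(X_j-\bar\mu_jX_*)_{j\le t}$ is centered Gaussian and independent of $X_*$. Under $P_2^\SE$, the first coordinate has law $\pi_2$, and the remaining ones form an independent centered Gaussian vector. The constants $\bar\mu_j$ and the covariances are given by the recursion in \cite[Section 3]{VKM22}, which we will not need. Under (A1), with $\|\bb A\|_{\rm op}$ bounded, Theorem 1 of \cite{VKM22} gives
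\begin{equation}\label{eq:lln}
W_2(\sP_a^{(d)},P_a^\SE)\to0\quad\text{almost surely},\qquad a=1,2.
\end{equation}
(The columns $\bb g$ and $\bb\varepsilon$ are included in its proof, in Appendix D there.) We use \eqref{eq:lln} only to name the zero of the rate function.

We add two assumptions.
\begin{enumerate}
\item[\textbf{(A2)}] There are $r\ge0$ numbers $o_1,\dots,o_r\notin\supp\pi_\Lambda$, not necessarily distinct, such that $\lambda_i\to o_i$ for $i\le r$, and $\max_{i>r}\mathrm{dist}(\lambda_i,\supp\pi_\Lambda)\to0$.
\item[\textbf{(A3)}] Either (a) the coefficients are \eqref{eq:onsager} and the derivatives in (A1) are continuous everywhere, or (b) the coefficients are precomputed, as the limits of \eqref{eq:onsager} under state evolution.
\end{enumerate}
Assumption (A2) holds almost surely, with $r=0$, for i.i.d.\ bounded singular values and for Gaussian designs. It cannot be omitted (Section \ref{sec:ex}). From (A3) we use the following consequence.
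\begin{enumerate}
\item[(C)] The coefficients are uniformly bounded. If the empirical distributions of the coordinates preceding step $k$ converge weakly to the corresponding marginals of a pair $P$, then $b^{(d)}_{kj}$ tends to a limit $b_{kj}(P)$ that depends only on these marginals.
\end{enumerate}

\paragraph{Rate function.}
Let $\sP=(\sP_1,\sP_2)$ be a pair of generalized laws with bulk $P=(P_1,P_2)$, and put $b_{kj}=b_{kj}(P)$. The function
\[
Z_k=V_k+\sum_{j<k}b_{kj}U_j
\]
represents $\bb A_k\bb u^k$. List inputs and outputs in order of appearance,
\[
(W_1,W_2,\dots,W_{2N})=(U_1,Z_1,\dots,U_N,Z_N).
\]
Let $a(l)$ be the side of $W_l$, and write $l\sim j$ if $a(l)=a(j)$. For $l\sim j$, set $G_{lj}=\sP_{a(l)}(W_lW_j)$.

Using this Gram matrix, regress each $W_l$ on the earlier functions on its side. Let $\tau_k^2$ be the mean square residual of $U_k$, and $\sigma_k^2$ that of $Z_k$. Let $\cJ$ be the set of $l$ with a nonzero mean square residual. The regression of $W_l$ can be written uniquely as $\sum_jc_{lj}W_j$. Here, and in every sum involving $c_{lj}$, the index runs over the \emph{predecessors} of $l$, meaning the $j\in\cJ$ with $j<l$ and $j\sim l$. Define
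\[
\cA=\{k:\tau_k>0\},\qquad\cB_a=\{k:\sigma_k>0,\ a(2k)=a\},\qquad\cB=\cB_1\cup\cB_2.
\]
The \emph{entropy deficit} of side $a$ is
\begin{equation}\label{eq:H}
H_a(\sP)=\frac12\sum_{k\in\cB_a}\log(2\pi e\sigma_k^2)-\mathsf h(V_{\cB_a}\mid\omega),
\end{equation}
where the entropy is computed under the bulk $P_a$.

For the spectral term, fix $K$ larger than all singular values, and let $\X=[0,K]\sqcup\{*\}$. The isolated point $*$ stands for the $|n-d|$ unpaired singular vectors. We regard $\lambda$ as the function on $\X$ with $\lambda(s)=s$ on $[0,K]$ and $\lambda(*)=0$. Let $\rho$ be the measure that equals $\min(1,\delta)\pi_\Lambda$ on $[0,K]$ and has mass $|1-\delta|$ at $*$. Call a step $k$ \emph{long} if $\bb u^k$ has dimension greater than $\min(n,d)$. Put $\cA(s)=\cA$ for $s\ne*$, and let $\cA(*)$ consist of the long steps in $\cA$.

A matrix measure on $\X$, indexed by a set of steps, is \emph{admissible} if
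\begin{itemize}
\item it is carried by $\supp\rho\cup\{o_1,\dots,o_r\}$;
\item its atom at each outlier $o$ has rank at most $\#\{i:o_i=o\}$;
\item its atom at $*$ vanishes outside the rows and columns of long steps.
\end{itemize}
An admissible $N\times N$ matrix measure $\sS$ is \emph{feasible} for $G$ if
\begin{equation}\label{eq:feas}
\int d\sS_{jk}=\theta_a\sP_a(U_jU_k),\qquad
\int\lambda\,d\sS_{jk}=\theta_a\sP_a(U_jZ_k),\qquad
\int\lambda^2d\sS_{jk}=\theta_a\sP_a(Z_jZ_k).
\end{equation}
Each equation is imposed whenever the two functions in it lie on a common side $a$. Write $\sS'$ for the density of the absolutely continuous part of $\sS$ with respect to $\rho$, and set
\begin{equation}\label{eq:J}
J(G)=\sum_{k\in\cA}\theta_{a(2k-1)}\log\tau_k-\frac12\sup_{\sS\text{ feasible}}\int\log\det\sS'(s)_{\cA(s)}\,\rho(ds),
\end{equation}
with $J(G)=\infty$ if nothing is feasible. The rate function is
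\begin{equation}\label{eq:I}
I(\sP)=\begin{cases}H_1(\sP)+\delta H_2(\sP)+J(G)&\text{if }\omega_\#\sP_a=\pi_a\text{ for }a=1,2,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Main result.}
For a pair $\psi=(\psi_1,\psi_2)$ of vector-valued pseudo-Lipschitz functions of the rows, write $\sP(\psi)=(\sP_1(\psi_1),\sP_2(\psi_2))$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:prel}, assume \textup{(A1)--(A3)} and fix $N\ge1$.
\begin{enumerate}
\item[(i)] The function $I$ in \eqref{eq:I} is a good rate function, and for every Borel set $\mathcal E$ of pairs of generalized laws,
\[
-\inf_{\mathcal E^\circ}I\le\liminf_{d\to\infty}\frac1d\log\Prob(\sP^{(d)}\in\mathcal E)\le\limsup_{d\to\infty}\frac1d\log\Prob(\sP^{(d)}\in\mathcal E)\le-\inf_{\overline{\mathcal E}}I.
\]
For every pair $P$ of ordinary laws,
\[
\lim_{\eta\downarrow0}\limsup_{d\to\infty}\frac1d\log\Prob\Big(\max_aW_2(\sP_a^{(d)},P_a)<\eta\Big)=-I(P),
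\]
and the same is true with $\liminf$.
\item[(ii)] $I(\sP)=0$ if and only if $\sP=P^\SE$.
\item[(iii)] For every $\psi$, the averages $\sP^{(d)}(\psi)$ satisfy the LDP at speed $d$ with the good rate function $I_\psi(x)=\inf\{I(\sP):\sP(\psi)=x\}$. The exponent
$e(\eta)=\inf\{I_\psi(x):\|x-P^\SE(\psi)\|\ge\eta\}$
belongs to $(0,\infty]$ for all $\eta>0$, and for all but countably many $\eta$,
\[
\lim_{d\to\infty}\frac1d\log\Prob\big(\|\sP^{(d)}(\psi)-P^\SE(\psi)\|\ge\eta\big)=-e(\eta).
\]
\end{enumerate}
\end{theorem}

Section \ref{sec:sketch} outlines the argument, and Appendix \ref{app:proof} contains the proof.

\paragraph{MSE and correlation.}
Since the denoisers are Lipschitz, part (iii) covers pseudo-Lipschitz functions that also involve $\hat{\bb x}^j$ and $\bb s^j$, as well as $\bb y$ when $q$ is Lipschitz. The choice $\psi_1=(U_{2t+1}-\omega)^2$ gives the exponent for the MSE of $\hat{\bb x}^t$. The choice $\psi_1=(\omega U_{2t+1},U_{2t+1}^2)$ gives the joint LDP for the two averages that determine its correlation with the signal.

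\paragraph{Computing the exponent.}
We associate two objects with $G$ and $(b_{kj})$. The first is the map $\Gamma_a$ that takes $(\omega,\xi)\in\R\times\R^{\cB_a}$ to the row of side $a$ with first coordinate $\omega$ that solves
\begin{equation}\label{eq:Gamma}
Z_k=\sum_jc_{2k,j}W_j+\sigma_k\xi_k\qquad\text{for all $k$ with }a(2k)=a.
\end{equation}
This equation expresses $V_k$ as $\sigma_k\xi_k$ plus a Lipschitz function of the earlier coordinates, so $\Gamma_a$ is well defined and Lipschitz. The second is a list of polynomials in $\lambda$ with values in $\R^{\cA}$:
\begin{equation}\label{eq:p}
p_{2k-1}=\sum_jc_{2k-1,j}\,p_j+\tau_ke_k,\qquad p_{2k}=\lambda\,p_{2k-1}.
\end{equation}
Throughout, a term is omitted when its factor $\sigma_k$ or $\tau_k$ is zero.

\begin{proposition}\label{prop:finite}
In Theorem \ref{thm:main}, suppose that \textup{(A3)(b)} holds. Let $W_{(a)}$ be the vector of the $W_l$ on side $a$. Then
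\begin{align*}
I_\psi(x_1,x_2)&=\inf_G\Big\{J(G)+\sum_{a=1}^2\theta_a\sup_{T,u}\big[\tr(TG_{(a)})+u^\sT x_a-\mathcal L_{a,G}(T,u)\big]\Big\},\\
\mathcal L_{a,G}(T,u)&=\int\log\E\exp\Big\{\big(W_{(a)}^\sT TW_{(a)}+u^\sT\psi_a\big)\big(\Gamma_a(\omega,\xi)\big)\Big\}\,\pi_a(d\omega).
\end{align*}
Here $G=(G_{(1)},G_{(2)})$ ranges over pairs of positive semidefinite matrices, $T$ is symmetric, and $\xi$ is standard Gaussian. If in addition $r=0$, then
\[
J(G)=\frac12\sup_T\Big\{\sum_{l\sim j}\theta_{a(l)}T_{lj}G_{lj}+\int\log\det\Big(\mathrm{Id}-\sum_{l\sim j}T_{lj}\,p_lp_j^\sT\Big)_{\cA(s)}\rho(ds)\Big\},
\]
over symmetric $T$ for which the matrix under the determinant is positive semidefinite on $\supp\rho$.
\end{proposition}

The dimensions of these problems do not depend on $d$. The proof is in Appendix \ref{app:finite}.

\paragraph{Choice of coefficients.}
The proof of part (i) uses only (A2), property (C), and the Lipschitz continuity of the $U_k$. It therefore applies to \eqref{eq:alg} with any convergent deterministic coefficients, including mismatched ones and zero. It does not cover discontinuous denoisers, or empirical coefficients formed from discontinuous derivatives. Denoisers with kinks, such as soft thresholding, are covered under (A3)(b).

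\section{Examples}\label{sec:ex}

In this section $\|\bb x^*\|^2=d$.

\paragraph{Designs with orthonormal rows.}
Let $\delta<1$ and $\lambda_i=1$ for all $i$. A feasible measure has only the atoms $B=\sS(\{1\})$ and $B^*=\sS(\{*\})$. The last two equations in \eqref{eq:feas} specify $B$, and the first gives $B^*_{jk}=\sP_1(U_jU_k)-\delta\sP_2(Z_jZ_k)$ for odd $j,k$. No optimization remains. Whenever this measure is feasible,
\[
J(G)=\sum_{k\in\cA}\theta_{a(2k-1)}\log\tau_k-\frac\delta2\log\det\frac{B_{\cA}}\delta-\frac{1-\delta}2\log\det\frac{B^*_{\cA(*)}}{1-\delta}.
\]
For instance, take noiseless linear regression with $h_1(y)=y$ and $N=2$. Then $U_2=Z_1$, so $\cA=\{1\}$. Feasibility forces $\sP_1(\omega V_2)$, $\sP_1(V_2^2)$ and $\delta\sP_2(V_1^2)$ to have a common value $z$. After minimizing over $\sP_2$, the rate for the empirical distribution of $(\bb x^*,\bb x^1)$, for $0<z<1$, is
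\[
\frac\delta2\log\frac\delta z+\frac{1-\delta}2\log\frac{1-\delta}{1-z}+\frac12\log\big(2\pi e\,z(1-z)\big)-\mathsf h(V_2\mid\omega).
\]
The first two terms are the cost of an atypical overlap between the signal and the row space. The last two are the cost of effective noise that is not Gaussian or not independent of the signal.

\paragraph{Impact of an outlier.}
Let $\delta=1$, $N=1$, $\lambda_1=o>1$, and $\lambda_i=1$ for $i>1$. For $z\in[0,1)$, the value $\|\bb g\|^2/d=1+(o^2-1)z$ requires $\sS$ to have mass $z$ at $o$ and $1-z$ at $1$. Its exponent is $-\frac12\log(1-z)$. Without the outlier, state evolution is the same, but $\|\bb g\|^2/d=1$ surely. Alternating between the two spectra gives a bounded sequence of designs for which \eqref{eq:lln} holds and no LDP does. Hence (A2) cannot be dropped.

\paragraph{The need for generalized laws.}
For an orthogonal $\bb A$, the vector $\bb g$ is uniform on the sphere of radius $\sqrt d$, and $\Prob(g_1^2\ge d/2)=2^{-d/2+o(d)}$. Squares are uniformly integrable over any $W_2$-compact set. On this event the empirical distribution is therefore outside any given compact set once $d$ is large. On a Polish space, an LDP with a good rate function implies exponential tightness \cite[Exercise 4.1.10]{DZ98}, so no such LDP holds in the $W_2$ space.

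\section{Proof Sketch of Theorem \ref{thm:main}}\label{sec:sketch}

Fix a candidate $\sP$, and with it $b_{kj}$, $G$, $c_{lj}$, $\cA$ and $\cB$. The auxiliary iteration uses the same $\bb A,\bb x^*,\bb\varepsilon$ as RI-GAMP. At step $k$, let $\check{\bb u}^k$ be the result of evaluating $U_k$ on the rows formed with the earlier auxiliary iterates $\check{\bb v}^j$, and set
\begin{equation}\label{eq:auxit}
\begin{gathered}
\bb w^{2k-1}=\begin{cases}\check{\bb u}^k,&k\in\cA,\\ \sum_jc_{2k-1,j}\bb w^j,&k\notin\cA,\end{cases}
\qquad
\bb w^{2k}=\begin{cases}\bb A_k\bb w^{2k-1},&k\in\cB,\\ \sum_jc_{2k,j}\bb w^j,&k\notin\cB,\end{cases}\\
\check{\bb v}^k=\bb w^{2k}-\sum_{j<k}b_{kj}\check{\bb u}^j.
\end{gathered}
\end{equation}
Let $\check\sP^{(d)}$ be the resulting pair of empirical distributions. The error made by the substitutions is
\begin{equation}\label{eq:Delta}
\Delta=\frac1{\sqrt d}\sum_{k=1}^N\big(\|\check{\bb u}^k-\bb w^{2k-1}\|+\|\bb A_k\bb w^{2k-1}-\bb w^{2k}\|\big).
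\end{equation}

\paragraph{Idea of the proof.}
Lemma \ref{lem:prune} shows that $\sP^{(d)}$ is near $\sP$ if and only if $\check\sP^{(d)}$ is near $\sP$ and $\Delta$ is small. The auxiliary iteration queries $\bb O$ and $\bb Q$ only on the vectors $\bb w^l$ with $l\in\cJ$. Their Gram matrix is invertible near $\sP$, so the Haar conditioning formulas are continuous there.

Each query uses one Gaussian vector. Those with even $l$ supply the variables $\xi_k$ in \eqref{eq:Gamma}, and their cost is the entropy deficit. Those with odd $l$ decide how the inputs are spread over the spectrum, and their cost is $J$. Lemma \ref{lem:gauss} makes this correspondence precise in both directions, which is why the upper and lower bounds agree.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

The candidate $\sP$ is fixed, and constants may depend on it. Since $\|\bb A\|_{\rm op}\le K$, the coefficients are bounded and the $U_k$ are Lipschitz, induction on $k$ shows that
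\begin{equation}\label{eq:norm}
\text{every vector in \eqref{eq:alg} and \eqref{eq:auxit} has norm at most }C\sqrt d.
\end{equation}

The space of generalized laws is handled with nets rather than sequences. A \emph{net of outcomes} is a net of pairs, each consisting of a dimension $d$ and a realization of the randomness in that dimension, along which $d\to\infty$. Suppose that $\mathsf X_d\to x$ implies $\mathsf Y_d\to y$ along every such net. Then each neighborhood $\cV$ of $y$ admits a neighborhood $\cU$ of $x$ with
\begin{equation}\label{eq:net}
\{\mathsf X_d\in\cU\}\subseteq\{\mathsf Y_d\in\cV\}\quad\text{for all large }d.
\end{equation}
Indeed, otherwise one counterexample for each $\cU$ and each lower bound on $d$ would form a net violating the implication. Along a net, $\bb w\approx\bb w'$ means $\|\bb w-\bb w'\|/\sqrt d\to0$.

\subsection{The Rate Function in Normalized Variables}

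Let $\gamma$ be the standard Gaussian law on $\R^p$, and let $\pi$ be an ordinary law on $\R$. For a generalized law $\sM$ of $(\omega,\xi)\in\R\times\R^p$ with bulk $M$, define
\begin{equation}\label{eq:cH}
\cH_\pi(\sM)=\KL(M\,\|\,\pi\otimes\gamma)+\tfrac12\sM^\infty(\|\xi\|^2)
\end{equation}
if $\omega_\#\sM=\pi$, and $\cH_\pi(\sM)=\infty$ otherwise. For a matrix measure $\sC$ on $\X$ indexed by $\cA$, define
\begin{equation}\label{eq:cW}
\cW(\sC)=\frac12\tr\sC(\X)-\frac12\int\big(\log\det\sC'(s)_{\cA(s)}+|\cA(s)|\big)\rho(ds)
\end{equation}
if $\sC$ is admissible, and $\cW(\sC)=\infty$ otherwise. Appendix \ref{app:aux} shows that these are the local rates of two Gaussian empirical measures.

Let $\Theta_a$ map a row of side $a$ to $(\omega,(\Xi_k)_{k\in\cB_a})$, where $\Xi_k=(Z_k-\sum_jc_{2k,j}W_j)/\sigma_k$. Put $\sM_a=(\Theta_a)_\#\sP_a$. For $\eta\ge0$, let $\cC_\eta$ be the set of matrix measures indexed by $\cA$ such that
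\begin{equation}\label{eq:cons}
\Big|\int p_l^\sT\,d\sC\,p_j-\theta_{a(l)}G_{lj}\Big|\le\eta\qquad\text{for all }l\sim j.
\end{equation}

\begin{lemma}\label{lem:normal}
We have $\Theta_a\circ\Gamma_a=\mathrm{id}$ and $(\Gamma_a)_\#\sM_a=\sP_a$. The sets $\cC_\eta$ are compact, and
\[
J(G)=\inf_{\cC_0}\cW,\qquad I(\sP)=\sum_{a=1}^2\theta_a\cH_{\pi_a}(\sM_a)+J(G).
\]
\end{lemma}

\begin{proof}
\emph{The rows.} The first identity is immediate from \eqref{eq:Gamma}. A row $x$ and its image $\Gamma_a(\Theta_a(x))$ solve the same Lipschitz triangular recursion, except for the residuals at the steps outside $\cB$. Hence
\[
\|\Gamma_a(\Theta_a(x))-x\|^2\le C\sum_{k\notin\cB:\ a(2k)=a}\Big(Z_k-\sum_jc_{2k,j}W_j\Big)^2(x).
\]
The right side has mean zero under $\sP_a$, and so also under $P_a$. By (G4), $(\Gamma_a)_\#\sM_a=\sP_a$. Moreover, $\Gamma_a\circ\Theta_a=\mathrm{id}$ holds $P_a$-almost surely.

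The laws $\sM_a$ and $\sP_a$ have the same $\omega$-marginal. If it differs from $\pi_a$, both $I(\sP)$ and $\cH_{\pi_a}(\sM_a)$ are infinite, so suppose that it equals $\pi_a$. The bulk of $\sM_a$ is $(\Theta_a)_\#P_a$, and $\sM_a(\|\xi\|^2)=|\cB_a|$. Expanding the Gaussian density in \eqref{eq:cH} gives
\[
\cH_{\pi_a}(\sM_a)=\tfrac12|\cB_a|\log(2\pi e)-\mathsf h(\Xi_{\cB_a}\mid\omega).
\]
For fixed $\omega$, the map $\xi\mapsto V_{\cB_a}$ defined by \eqref{eq:Gamma} is a triangular bijection that multiplies volume by $\prod_{k\in\cB_a}\sigma_k$. Thus the last display equals \eqref{eq:H}.

\emph{The spectrum.} For $k\in\cA$ we have $e_k=(p_{2k-1}-\sum_jc_{2k-1,j}p_j)/\tau_k$. Therefore $\sC_{kk}(\X)$ is a fixed linear combination of the integrals in \eqref{eq:cons}. It is bounded on the closed set $\cC_\eta$, which proves compactness, and it equals $\theta_{a(2k-1)}$ on $\cC_0$. Since $\rho\{s:k\in\cA(s)\}=\theta_{a(2k-1)}$ as well, every admissible $\sC\in\cC_0$ satisfies
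\begin{equation}\label{eq:Wlogdet}
\cW(\sC)=-\frac12\int\log\det\sC'(s)_{\cA(s)}\,\rho(ds).
\end{equation}

Let $L(\lambda)$ be the $N\times|\cA|$ matrix with rows $p_{2k-1}^\sT$, and let $L_0(\lambda)$ consist of the rows with $k\in\cA$. The matrix $L_0$ is lower triangular with diagonal $(\tau_k)$, so its inverse is polynomial in $\lambda$. By induction in \eqref{eq:p}, $L(0)_{kj}=0$ unless $U_k$ and $U_j$ are on the same side. The same is then true of $L_0(0)^{-1}$. Consequently, conjugation by $L$ or by $L_0^{-1}$ preserves admissibility.

If $\sC\in\cC_0$ is admissible, then $\sS=L\sC L^\sT$ is feasible, since \eqref{eq:feas} becomes \eqref{eq:cons} with $\eta=0$. Conversely, let $\sS$ be feasible and put $\sC=L_0^{-1}\sS_{\cA}L_0^{-\sT}$. We claim that $\sC\in\cC_0$.

Equip $\R^N$-valued polynomials with the seminorm $(\int p^\sT d\sS\,p)^{1/2}$. Multiplication by $\lambda$ is bounded, so it preserves null vectors. Set $\hat p_{2k-1}=e_k$ and $\hat p_{2k}=\lambda e_k$. By \eqref{eq:feas}, the inner product of $\hat p_l$ and $\hat p_j$ is $\theta_{a(l)}G_{lj}$ whenever $l\sim j$. The claim thus follows if each $\hat p_l-L_0^{-\sT}p_l$ is null, where $\R^\cA$ is embedded in $\R^N$. We check this by induction on $l$.
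\begin{itemize}
\item For $l=2k-1$ with $k\in\cA$, the difference is zero.
\item For $l=2k-1$ with $k\notin\cA$, the vector $\hat p_l-\sum_jc_{lj}\hat p_j$ is null because $\tau_k=0$, while $p_l=\sum_jc_{lj}p_j$.
\item For $l=2k$, multiply the previous difference by $\lambda$.
\end{itemize}

In both directions $\sS_\cA=L_0\sC L_0^\sT$, so
$\det\sS'(s)_{\cA(s)}=\det\sC'(s)_{\cA(s)}\prod_{k\in\cA(s)}\tau_k^2$.
Comparing \eqref{eq:J} with \eqref{eq:Wlogdet} completes the proof.
\end{proof}

\subsection{Comparison with the Auxiliary Iteration}

\begin{lemma}\label{lem:prune}
Along any net of outcomes, $\sP^{(d)}\to\sP$ if and only if $\check\sP^{(d)}\to\sP$ and $\Delta\to0$.
\end{lemma}

\begin{proof}
Suppose that $\sP^{(d)}\to\sP$. By (G3), the empirical distributions converge weakly to the bulk, so $b^{(d)}_{kj}\to b_{kj}$. On each side, the normalized Gram matrix of the list $\bb u^1,\bb A_1\bb u^1,\dots,\bb u^N,\bb A_N\bb u^N$ then tends to $G$. For $l\notin\cJ$, the $l$-th vector of this list is therefore within $o(\sqrt d)$ of the combination of its predecessors with coefficients $c_{lj}$. Induction on $k$ in \eqref{eq:auxit} now gives, in turn,
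\[
\check{\bb u}^k\approx\bb u^k,\qquad\bb w^{2k-1}\approx\bb u^k,\qquad\bb w^{2k}\approx\bb A_k\bb u^k,\qquad\check{\bb v}^k\approx\bb v^k.
\]
Hence $\Delta\to0$, and $\check\sP^{(d)}\to\sP$ by (G4).

For the converse, assume inductively that $\bb v^j\approx\check{\bb v}^j$ for $j<k$. Then $\bb u^j\approx\check{\bb u}^j$ for $j\le k$. The empirical distributions of the true coordinates preceding step $k$ converge weakly to the marginals of $P$, so (C) gives $b^{(d)}_{kj}\to b_{kj}$. Since $\Delta\to0$, we have $\bb A_k\bb u^k\approx\bb A_k\bb w^{2k-1}\approx\bb w^{2k}$. Together with \eqref{eq:norm}, this yields $\bb v^k\approx\check{\bb v}^k$. We conclude by (G4).
\end{proof}

\subsection{Gaussian Representation of the Auxiliary Iteration}

Let $\tilde{\bb w}^l$ be $\bb Q\bb w^l$ on side $1$ and $\bb O\bb w^l$ on side $2$. Whenever vectors of different lengths are combined, we pad them with zeros to length $\max(n,d)$. We pad $\bb\lambda=(\lambda_i)$ in the same way. In these coordinates, $\bb A_k\bb w^{2k-1}$ becomes $\bb\lambda\odot\tilde{\bb w}^{2k-1}$. Thus $\check\sP^{(d)}$ and $\Delta$ are functions of the pairs $(\bb w^l,\tilde{\bb w}^l)$.

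We use the following standard fact \cite{RSF19,Tak20}. Suppose that a Haar matrix or its transpose is applied to finitely many vectors, each chosen as a function of the earlier results. Given the results, the matrix is known on a subspace, and it acts as a uniformly random isometry from the orthogonal complement of this subspace to that of its image. For two independent Haar matrices queried in this way, the two isometries are conditionally independent.

The pairs can therefore be generated in order of $l$. If $l\notin\cJ$, both members are the combinations of their predecessors with coefficients $c_{lj}$. If $l\in\cJ$, one member is determined by the past. It is $\bb w^l=\check{\bb u}^k$ when $l=2k-1$, and $\tilde{\bb w}^l=\bb\lambda\odot\tilde{\bb w}^{l-1}$ when $l=2k$. Regress this member on its predecessors in the same coordinates. Let $\hat c_{lj}$ be the least squares coefficients of minimum norm, and let $\varrho_l$ be the norm of the residual. The other member is
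\begin{equation}\label{eq:gen}
\tilde{\bb w}^l=\sum_j\hat c_{lj}\tilde{\bb w}^j+\varrho_l\bb\vartheta^l\quad(l\text{ odd}),\qquad
\bb w^l=\sum_j\hat c_{lj}\bb w^j+\varrho_l\bb\vartheta^l\quad(l\text{ even}),
\end{equation}
where $\bb\vartheta^l$ is a uniform unit vector in $\R^{n_{a(l)}}$, orthogonal to the vectors in the sum. Let $\bb\Pi_l$ be the projection onto their span. We realize
\[
\bb\vartheta^l=\frac{\bb\xi^l-\bb\Pi_l\bb\xi^l}{\|\bb\xi^l-\bb\Pi_l\bb\xi^l\|},
\]
with independent standard Gaussian vectors $\bb\xi^l\in\R^{n_{a(l)}}$, $l\in\cJ$. This construction reproduces the law of $(\check\sP^{(d)},\Delta)$.

Consider the event
\[
\mathcal T=\big\{\|\bb\xi^l-\sqrt{n_{a(l)}}\,\bb\vartheta^l\|\le d^{1/4}\text{ for all }l\in\cJ\big\}.
\]
Given the past, the lengths $\|\bb\Pi_l\bb\xi^l\|$ and $\|\bb\xi^l-\bb\Pi_l\bb\xi^l\|$ are independent of $\bb\vartheta^l$. They are chi variables with $m$ and $n_{a(l)}-m$ degrees of freedom, where $m=\operatorname{rank}\bb\Pi_l\le2N$. The construction depends on the Gaussian vectors only through the $\bb\vartheta^l$, so the lengths keep these laws given all the $\bb\vartheta^l$. By Chebyshev's inequality and a union bound, for all large $d$,
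\begin{equation}\label{eq:T}
\Prob\big(\mathcal T\mid\check\sP^{(d)},\Delta\big)\ge\tfrac12.
\end{equation}

Let $\sM_a^{(d)}$ be the empirical distribution of $(\omega_i,(\xi_i^{2k})_{k\in\cB_a})$ over the rows of side $a$. For $i\le\max(n,d)$, put $\zeta_i=(\xi_i^{2k-1})_{k\in\cA}$. Let $s_i=\lambda_i$ if $i\le\min(n,d)$, and $s_i=*$ otherwise. Define
\begin{equation}\label{eq:Cd}
\sC^{(d)}=\frac1d\sum_i\zeta_i\zeta_i^\sT\,\delta_{s_i}.
\end{equation}
The three objects $\sM_1^{(d)},\sM_2^{(d)},\sC^{(d)}$ are independent.

\begin{lemma}\label{lem:gauss}
Along a net of outcomes, consider the statements
\begin{enumerate}
\item[(1)] $\check\sP^{(d)}\to\sP$ and $\Delta\to0$;
\item[(2)] $\sM_a^{(d)}\to\sM_a$ for $a=1,2$, and for each $\eta>0$ we eventually have $\sC^{(d)}\in\cC_\eta$.
\end{enumerate}
Then (2) implies (1). If the outcomes lie in $\mathcal T$, then (1) implies (2).
\end{lemma}

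We prove this lemma in Section \ref{app:gauss}, after deducing the theorem.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Take neighborhoods $\cV_a$ of $\sM_a$, and $\eta>0$. Apply \eqref{eq:net} first to Lemma \ref{lem:gauss} and then to Lemma \ref{lem:prune}. With \eqref{eq:T}, this gives neighborhoods $\cU',\cU$ of $\sP$ and $\eta'>0$ such that, for large $d$,
\[
\Prob(\sP^{(d)}\in\cU)\le\Prob(\check\sP^{(d)}\in\cU',\,\Delta<\eta')
\le2\,\Prob(\sC^{(d)}\in\cC_\eta)\prod_{a=1}^2\Prob(\sM_a^{(d)}\in\cV_a).
\]
Since $\cC_\eta$ is compact, Lemma \ref{lem:spec} gives $\limsup d^{-1}\log\Prob(\sC^{(d)}\in\cC_\eta)\le-\inf_{\cC_\eta}\cW$. By compactness and lower semicontinuity, $\inf_{\cC_\eta}\cW\uparrow\inf_{\cC_0}\cW$ as $\eta\downarrow0$. Shrinking $\cV_a$ and using Lemmas \ref{lem:rows} and \ref{lem:normal}, we obtain
\[
\inf_{\cU\ni\sP}\limsup_{d\to\infty}\frac1d\log\Prob(\sP^{(d)}\in\cU)\le-I(\sP).
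\]

\emph{Lower bound.} Let $\cU$ be a neighborhood of $\sP$. The opposite implications in Lemmas \ref{lem:prune} and \ref{lem:gauss} give neighborhoods $\cV_a$ of $\sM_a$ and $\eta>0$ such that, for large $d$,
\[
\Prob(\sP^{(d)}\in\cU)\ge\Prob(\sC^{(d)}\in\cC_\eta)\prod_{a=1}^2\Prob(\sM_a^{(d)}\in\cV_a).
\]
The set $\cC_\eta$ is a neighborhood of each point of $\cC_0$. Lemmas \ref{lem:rows}, \ref{lem:spec} and \ref{lem:normal} therefore give $\liminf d^{-1}\log\Prob(\sP^{(d)}\in\cU)\ge-I(\sP)$.

Thus $\sP^{(d)}$ has local rate $I$. By \eqref{eq:norm} and (G2), it stays in a fixed compact set, so the full LDP holds and $I$ is good. The assertion about $W_2$ balls follows from the local rate and (G1), because $\sP^{(d)}$ is ordinary. This proves (i).

\emph{The zero of $I$.} Suppose that $I(\sP)=0$. Both $\cH_\pi$ and $\cW$ are nonnegative, and $\cW$ attains its infimum on $\cC_0$. Lemma \ref{lem:normal} then shows that $\cH_{\pi_a}(\sM_a)=0$, and that $\cW(\sC)=0$ for some $\sC\in\cC_0$. The first equality gives $\sM_a=\pi_a\otimes\gamma$, so $\sP_a=(\Gamma_a)_\#(\pi_a\otimes\gamma)$. Since $x-1-\log x$ vanishes only at $x=1$, the second shows that $\sC$ has no singular part and $\sC'(s)_{\cA(s)}=\mathrm{Id}$. Hence
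\begin{equation}\label{eq:zero}
\theta_{a(l)}G_{lj}=\int\sum_{i\in\cA(s)}(p_l)_i(p_j)_i\,\rho(ds),\qquad l\sim j.
\end{equation}

These properties determine $\sP$ by induction. The marginals of $\omega$ are $\pi_1$ and $\pi_2$. The laws of the coordinates preceding step $k$ determine $b_{ij}$ for $i\le k$, and $G_{lj}$ for $l,j\le2k-1$. They therefore determine $\cA\cap\{1,\dots,k\}$ and $p_1,\dots,p_{2k}$. Now \eqref{eq:zero} determines $G_{2k,j}$ for $j\le2k$, and with it $c_{2k,j}$ and $\sigma_k$. Finally, \eqref{eq:Gamma} gives the conditional law of $V_k$. So $I$ has at most one zero.

Under (A3)(a), \eqref{eq:lln} shows that every neighborhood of $P^\SE$ has probability tending to one, so $I(P^\SE)=0$. For (A3)(b), note that the empirical coefficients converge to the precomputed ones, by \eqref{eq:lln}, (A1) and the continuous mapping theorem. By induction in \eqref{eq:alg}, the iterates of the two versions differ by $o(\sqrt d)$. Hence \eqref{eq:lln} holds for the precomputed version too. This proves (ii).

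\emph{Averages.} The map $\sP\mapsto\sP(\psi)$ is continuous, so the LDP in (iii) follows from the contraction principle \cite[Theorem 4.2.1]{DZ98}. A good rate function attains its infimum over a closed set whenever this infimum is finite. By (ii), it follows that $e(\eta)>0$. The upper and lower bounds for the tail are $-e(\eta)$ and $-e(\eta+)$. They agree outside a countable set because $e$ is monotone. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Say that a list of $2N$ vectors \emph{has Gram limit $G$} if, for $l\sim j$, the inner product of its $l$-th and $j$-th members, divided by $n_{a(l)}$, tends to $G_{lj}$. On each side, $G$ restricted to $\cJ$ is positive definite. For such a list, the least squares coefficients on the predecessors therefore tend to $c_{lj}$, and the residual norms divided by $\sqrt{n_{a(l)}}$ tend to $\tau_k$ or $\sigma_k$. The same applies to initial segments of a list.

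We introduce two comparison lists. Apply $\Gamma_a$ to the rows $(\omega_i,(\xi_i^{2k})_{k\in\cB_a})$, and let $\bar{\bb v}^k$ and $\bar{\bb w}^l$ be the values of $V_k$ and $W_l$ on the resulting rows. Also define $\hat{\bb w}^l$ by $\hat w_i^l=p_l(\lambda_i)^\sT\zeta_i$. By \eqref{eq:Gamma} and \eqref{eq:p},
\begin{equation}\label{eq:ideal}
\begin{gathered}
\bar{\bb w}^{2k}=\sum_jc_{2k,j}\bar{\bb w}^j+\sigma_k\bb\xi^{2k},\\
\hat{\bb w}^{2k-1}=\sum_jc_{2k-1,j}\hat{\bb w}^j+\tau_k\bb\xi^{2k-1},\qquad
\hat{\bb w}^{2k}=\bb\lambda\odot\hat{\bb w}^{2k-1}.
\end{gathered}
\end{equation}
Since $d^{-1}\langle\hat{\bb w}^l,\hat{\bb w}^j\rangle=\int p_l^\sT d\sC^{(d)}p_j$, the condition on $\sC^{(d)}$ in (2) says exactly that $(\hat{\bb w}^l)$ has Gram limit $G$.

\medskip\noindent\underline{(1) implies (2) on $\mathcal T$.}
By \eqref{eq:auxit}, $\bb w^{2k}$ is the value of $Z_k$ on the auxiliary rows. As $\Delta\to0$, the vector $\bb w^{2k-1}$ is within $o(\sqrt d)$ of the value of $U_k$. So $(\bb w^l)$ has Gram limit $G$, and so does $(\tilde{\bb w}^l)$, which has the same inner products. From \eqref{eq:gen}, the event $\mathcal T$ and $\Delta\to0$, we get
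\begin{gather*}
\bb w^{2k}\approx\sum_jc_{2k,j}\bb w^j+\sigma_k\bb\xi^{2k},\\
\tilde{\bb w}^{2k-1}\approx\sum_jc_{2k-1,j}\tilde{\bb w}^j+\tau_k\bb\xi^{2k-1},\qquad
\tilde{\bb w}^{2k}\approx\bb\lambda\odot\tilde{\bb w}^{2k-1}.
\end{gather*}
For indices outside $\cJ$, the first two relations hold by definition. By the first line, for $k\in\cB$ the vector $\bb\xi^{2k}$ is within $o(\sqrt d)$ of the value of $\Xi_k$ on the auxiliary rows. Hence $\sM_a^{(d)}\to(\Theta_a)_\#\sP_a=\sM_a$. Comparing the second line with \eqref{eq:ideal} gives $\tilde{\bb w}^l\approx\hat{\bb w}^l$, by induction on $l$. Thus $(\hat{\bb w}^l)$ has Gram limit $G$.

\medskip\noindent\underline{(2) implies (1).}
The empirical distribution of the rows produced by $\Gamma_a$ tends to $(\Gamma_a)_\#\sM_a=\sP_a$. So both comparison lists have Gram limit $G$. We show by induction on $l$ that
\begin{equation}\label{eq:ind}
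\bb w^l\approx\bar{\bb w}^l,\qquad\tilde{\bb w}^l\approx\hat{\bb w}^l,\qquad\text{and}\quad\check{\bb v}^k\approx\bar{\bb v}^k\ \text{ if }l=2k.
\end{equation}
The induction hypothesis, the Lipschitz property of $U_k$ and the bound on $\bb\lambda$ give
\begin{equation}\label{eq:known}
\check{\bb u}^k\approx\bar{\bb w}^l\quad\text{if }l=2k-1,\qquad
\bb\lambda\odot\tilde{\bb w}^{l-1}\approx\hat{\bb w}^l\quad\text{if }l=2k.
\end{equation}
There are three cases.

If $l\notin\cJ$, the Gram limits give $\bar{\bb w}^l\approx\sum_jc_{lj}\bar{\bb w}^j$ and $\hat{\bb w}^l\approx\sum_jc_{lj}\hat{\bb w}^j$. The first two relations in \eqref{eq:ind} follow from \eqref{eq:auxit}.

If $l=2k-1\in\cJ$, then $\bb w^l=\check{\bb u}^k\approx\bar{\bb w}^l$. Therefore $\hat c_{lj}\to c_{lj}$ and $\varrho_l/\sqrt{n_{a(l)}}\to\tau_k$. By \eqref{eq:ideal} and the Gram limit of $(\hat{\bb w}^j)$, we have $\|\bb\xi^l\|^2/n_{a(l)}\to1$, and $\langle\bb\xi^l,\hat{\bb w}^j\rangle/d\to0$ for each predecessor $j$. The latter remains true with $\tilde{\bb w}^j$ in place of $\hat{\bb w}^j$. The predecessors have an invertible limiting Gram matrix, so $\bb\Pi_l\bb\xi^l\approx\bb0$ and $\sqrt{n_{a(l)}}\,\bb\vartheta^l\approx\bb\xi^l$. Now \eqref{eq:gen} and \eqref{eq:ideal} give $\tilde{\bb w}^l\approx\hat{\bb w}^l$.

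If $l=2k\in\cJ$, then $\tilde{\bb w}^l=\bb\lambda\odot\tilde{\bb w}^{l-1}\approx\hat{\bb w}^l$. Therefore $\hat c_{lj}\to c_{lj}$ and $\varrho_l/\sqrt{n_{a(l)}}\to\sigma_k$. The Gram limit of $(\bar{\bb w}^j)$ shows, as in the previous case, that $\sqrt{n_{a(l)}}\,\bb\vartheta^l\approx\bb\xi^l$. Hence $\bb w^l\approx\bar{\bb w}^l$.

For every even $l=2k$, the last relation in \eqref{eq:ind} follows by comparing \eqref{eq:auxit} with $\bar{\bb v}^k=\bar{\bb w}^{2k}-\sum_{j<k}b_{kj}\bar{\bb w}^{2j-1}$. This closes the induction. Relations \eqref{eq:ind} and \eqref{eq:known} show that each term of \eqref{eq:Delta} tends to zero, and (G4) gives $\check\sP^{(d)}\to\sP$. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

Under (A3)(b), the functions $W_l$ do not depend on $\sP$, and $\Gamma_a,\Theta_a$ depend on $G$ alone. Fix $G$. By Lemma \ref{lem:normal}, push-forward by $\Gamma_a$ is a bijection from $\{\sM:\sM((W_{(a)}W_{(a)}^\sT)\circ\Gamma_a)=G_{(a)}\}$ onto the generalized laws with Gram matrix $G_{(a)}$. Its inverse is push-forward by $\Theta_a$. With $\Phi=(W_{(a)}W_{(a)}^\sT,\psi_a)\circ\Gamma_a$, we obtain
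\[
I_\psi(x_1,x_2)=\inf_G\Big\{J(G)+\sum_a\theta_a\mathcal K_{a,G}(G_{(a)},x_a)\Big\},\qquad
\mathcal K_{a,G}(z)=\inf\{\cH_{\pi_a}(\sM):\sM(\Phi)=z\}.
\]
The function $\cH_{\pi_a}$ is convex and has compact level sets (Lemma \ref{lem:rows}). So $\mathcal K_{a,G}$ is convex and lower semicontinuous, and equals its biconjugate.

The conjugate is $\sup_\sM\{\sM(\varphi)-\cH_{\pi_a}(\sM)\}$, where $\varphi$ is a linear combination of the entries of $\Phi$. By the last assertion of Lemma \ref{lem:rows}, ordinary laws suffice in this supremum. The Gibbs inequality, applied for each $\omega$, bounds it above by $\int\log\E\,e^{\varphi(\omega,\xi)}\pi_a(d\omega)$. The conditional laws proportional to $e^\varphi\bb1\{\|\xi\|\le R\}\gamma$ approach this value as $R\to\infty$, by monotone convergence. This proves the first formula.

If $r=0$, there is no rank constraint. Then $\cW$ is convex with compact level sets, and the same duality applies to $J(G)=\inf_{\cC_0}\cW$. Let $D$ be a continuous symmetric matrix function on $\X$. If $D(s)_{\cA(s)}\succeq0$ on $\supp\rho$, then
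\[
\sup_\sC\Big\{\frac12\int\tr\big((\mathrm{Id}-D)\,d\sC\big)-\cW(\sC)\Big\}=-\frac12\int\log\det D(s)_{\cA(s)}\,\rho(ds).
\]
Indeed, a singular part cannot increase the objective, and the density can be optimized pointwise, first subject to $\sC'\preceq R\,\mathrm{Id}$ and then with $R\to\infty$. If positivity fails at a point of $\supp\rho$, adding a large atom there shows that the supremum is infinite. Taking $D=\mathrm{Id}-\sum_{l\sim j}T_{lj}p_lp_j^\sT$ gives the second formula. \qed

\section{Two Auxiliary Lemmas}\label{app:aux}

Both lower bounds use the following consequence of the data processing inequality. For probability measures $\mathbb Q,\Prob$ and an event $E$ with $\mathbb Q(E)>0$,
\begin{equation}\label{eq:tilt}
\log\Prob(E)\ge-\frac{\KL(\mathbb Q\,\|\,\Prob)+\log2}{\mathbb Q(E)}.
\end{equation}

\begin{lemma}\label{lem:rows}
Let $\omega_1,\dots,\omega_m$ be deterministic, with empirical distribution converging in $W_2$ to $\pi$. Let $\xi_1,\dots,\xi_m$ be independent with law $\gamma$. The empirical distribution of $(\omega_i,\xi_i)$ has local rate $\cH_\pi$ at speed $m$, and $\cH_\pi$ has compact level sets. If $\cH_\pi(\sM)<\infty$ and $\Phi$ is a finite vector of pseudo-Lipschitz functions, there are ordinary laws $M_R$ with $\cH_\pi(M_R)\le\cH_\pi(\sM)$ and $M_R(\Phi)\to\sM(\Phi)$.
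\end{lemma}

\begin{proof}
If $\omega_\#\sM\ne\pi$, some neighborhood of $\sM$ has probability zero for large $m$. Assume from now on that $\omega_\#\sM=\pi$, and put $D=\sM^\infty(\|\xi\|^2)$.

\emph{Upper bound.} Take $\varphi=\varphi_0+\frac u2\|\xi\|^2$, with $\varphi_0$ bounded Lipschitz and $0<u<1$. By Jensen's inequality,
\[
\limsup_m\frac1m\sum_i\log\E\,e^{\varphi(\omega_i,\xi_i)}\le\log\int e^\varphi\,d(\pi\otimes\gamma).
\]
By Chernoff's inequality, the exponential decay rate for shrinking neighborhoods of $\sM$ is at least $\sM(\varphi)-\log\int e^\varphi d(\pi\otimes\gamma)$. Let $\gamma_u=\mathcal N(0,(1-u)^{-1}\mathrm{Id})$. By the Donsker--Varadhan formula, the supremum over $\varphi_0$ is
\[
\KL(M\,\|\,\pi\otimes\gamma_u)+\frac u2\sM(\|\xi\|^2)+\frac p2\log(1-u)=\KL(M\,\|\,\pi\otimes\gamma)+\frac u2D.
\]
Now let $u\uparrow1$. The same identity with $u=1/2$ bounds $\sM(\|\xi\|^2)$ on the level sets of $\cH_\pi$. These sets are closed once the local rate is established, and are then compact by (G2).

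\emph{Lower bound at an ordinary law.} Write $M=\pi(d\omega)M(d\xi\mid\omega)$. An optimal coupling provides laws $\pi^{(i)}$ with
\[
\frac1m\sum_i\pi^{(i)}=\pi,\qquad\frac1m\sum_i\int|\omega-\omega_i|^2\pi^{(i)}(d\omega)\to0.
\]
Independently over $i$, draw $\omega_i'\sim\pi^{(i)}$ and $\xi_i\sim M(\cdot\mid\omega_i')$. Let $\mathbb Q$ be the law of $(\xi_i)$. By convexity, $\KL(\mathbb Q\,\|\,\gamma^{\otimes m})\le m\,\KL(M\,\|\,\pi\otimes\gamma)$. The laws of the pairs $(\omega_i',\xi_i)$ average to $M$. Truncation and Chebyshev's inequality therefore give $m^{-1}\sum_i\varphi(\omega_i',\xi_i)\to M(\varphi)$ in probability, for each $\varphi\in\PL$. By (G4), we may replace $\omega_i'$ with $\omega_i$. Every neighborhood of $M$ thus has $\mathbb Q$-probability tending to one, and \eqref{eq:tilt} gives the bound.

\emph{Approximation.} It remains to prove the last assertion, which extends the lower bound to all $\sM$. Since $\sM^\infty(1+\omega^2)=0$, (G4) gives $\sM^\infty(\Phi)=\sM^\infty(\Phi(0,\cdot))$. If $D=0$, then $\sM$ is ordinary. Otherwise, for each $R$, the vector $\sM^\infty(\Phi)/D$ belongs to the closed convex hull of
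\[
\{\Phi(0,\xi)/\|\xi\|^2:\|\xi\|\ge R\}.
\]
Indeed, if $v^\sT\Phi(0,\xi)\le c\|\xi\|^2$ for $\|\xi\|\ge R$, then the same bound holds everywhere up to an additive constant, and so $v^\sT\sM^\infty(\Phi)\le cD$.

Consequently, there is a finitely supported measure $\nu_R$ on $\{\|\xi\|\ge R\}$ such that $\int\|\xi\|^2d\nu_R=D$ and $\|\int\Phi(0,\xi)d\nu_R-\sM^\infty(\Phi)\|\le1/R$. Its mass $\epsilon_R$ is at most $D/R^2$. For large $R$, set
\[
M_R=(1-\epsilon_R)M+\int\pi\otimes\mathcal N(z,\mathrm{Id})\,\nu_R(dz).
\]
By convexity, $\cH_\pi(M_R)\le\KL(M\,\|\,\pi\otimes\gamma)+D/2$. The mean of $\Phi$ under $\pi\otimes\mathcal N(z,\mathrm{Id})$ is $\Phi(0,z)+O(1+\|z\|)$, and $\int(1+\|z\|)d\nu_R\to0$. Hence $M_R(\Phi)\to\sM(\Phi)$.
\end{proof}

\begin{lemma}\label{lem:spec}
Under \textup{(A2)}, the matrix measure $\sC^{(d)}$ in \eqref{eq:Cd} has local rate $\cW$ at speed $d$, and $\cW$ has compact level sets.
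\end{lemma}

\begin{proof}
The vectors $\zeta_i$ are independent. Each is standard Gaussian on the coordinates $\cA(s_i)$ and zero elsewhere, and we restrict all matrices at a point $s$ to $\cA(s)$. Note that $d^{-1}\sum_i\delta_{s_i}\to\rho$ weakly.

Every limit of $\sC^{(d)}$ along a net of outcomes is admissible. The conditions on the support and at $*$ follow directly from (A2) and the form of $\zeta_i$. For the rank condition, integrate a continuous cutoff that isolates the outlier $o$. For large $d$ the result has rank at most $\#\{i:o_i=o\}$, and this bound passes to the limit. An inadmissible $\sC$ therefore has a neighborhood of probability zero for large $d$. Assume now that $\sC$ is admissible, with singular part $\sC^{\rm s}$.

\emph{Upper bound.} For a continuous function $D\succ0$ on $\X$,
\[
\E\exp\Big\{\frac d2\int\tr\big((\mathrm{Id}-D)\,d\sC^{(d)}\big)\Big\}=\prod_i\det D(s_i)^{-1/2}.
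\]
The exponential decay rate for shrinking neighborhoods of $\sC$ is thus at least
\begin{equation}\label{eq:chern}
\frac12\int\tr\big((\mathrm{Id}-D)\,d\sC\big)+\frac12\int\log\det D\,d\rho.
\end{equation}
This extends to Borel $D$ with eigenvalues in $[\epsilon,1/\epsilon]$, since such a function is a $(\rho+\tr\sC)$-almost everywhere limit of continuous functions with the same bounds. Take $D=\epsilon\,\mathrm{Id}$ on a $\rho$-null set carrying $\sC^{\rm s}$. Elsewhere take $D=(\sC')^{-1}$, with eigenvalues clipped to $[\epsilon,1/\epsilon]$. An eigenvalue $x$ of $\sC'$ contributes one half of $\max_{\epsilon\le u\le1/\epsilon}\{(1-u)x+\log u\}$. This maximum is nonnegative, and increases to $x-1-\log x$ as $\epsilon\downarrow0$. So \eqref{eq:chern} tends to $\cW(\sC)$. The inequality $x-1-\log x\ge x/2-\log2$ bounds $\tr\sC(\X)$ on level sets, which gives their compactness once the local rate is established.

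\emph{Lower bound.} Suppose that $\cW(\sC)<\infty$. The restriction of $\sC^{\rm s}$ to $\supp\rho$ is a weak limit of finite sums of rank-one atoms, located in $\supp\pi_\Lambda$ and having the same total trace. The atom at an outlier is a sum of rank-one matrices, whose number is at most the multiplicity of that outlier. Any open neighborhood of $\sC$ therefore contains a measure
\[
\widetilde\sC=\sC'\rho+\sum_{l=1}^{m}z_lz_l^\sT\delta_{t_l},\qquad\sum_l\|z_l\|^2=\tr\sC^{\rm s}(\X),
\]
for which there are distinct indices $i_l$, depending on $d$, with $s_{i_l}\to t_l$.

By coupling, write $\rho=d^{-1}\sum_i\rho_i$ with probability measures $\rho_i$. We take $\rho_i=\delta_*$ when $s_i=*$, and the others on $[0,K]$ with $d^{-1}\sum_{i:s_i\ne*}\int|s-s_i|\rho_i(ds)\to0$. Put $C_i=\int\sC'd\rho_i$. Since $\tr\sC'$ is integrable, we have $\sum_i\tr C_i=O(d)$ and $\max_i\tr C_i=o(d)$.

Under $\mathbb Q$, let the $\zeta_i$ be independent Gaussian vectors with covariance $C_i$. The mean is $\sqrt d\,z_l$ for $i=i_l$, and zero for all other $i$. By convexity of $-\log\det$,
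\[
\KL(\mathbb Q\,\|\,\Prob)=\frac12\sum_i\big(\tr C_i-\log\det C_i-|\cA(s_i)|\big)+\frac d2\sum_l\|z_l\|^2\le d\,\cW(\sC).
\]
For a continuous function $\chi$ on $\X$, the $\mathbb Q$-mean of $\int\chi\,d\sC^{(d)}$ tends to $\int\chi\,d\widetilde\sC$, by uniform continuity of $\chi$ and integrability of $\tr\sC'$. The variance of each entry is
\[
O\Big(d^{-2}\sum_i(\tr C_i)^2+d^{-1}\max_i\tr C_i\Big)=o(1).
\]
Thus the neighborhood has $\mathbb Q$-probability tending to one, and \eqref{eq:tilt} completes the proof.
\end{proof}

\end{document}
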